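\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\htheta}{\hat{\theta}}
\newcommand{\IF}{\operatorname{IF}}
\newcommand{\VIF}{\operatorname{VIF}}

\title{An Elementary Proof of the Error Bound for the Versatile Influence Function under Cox Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The \emph{Versatile Influence Function} (VIF) of Deng, Tang and Ma measures the effect of a training point on a model whose loss terms couple many points. Its main guarantee is that, under Cox regression, it differs from the classical empirical influence function by $O_p(1/n)$. The original proof uses uniform laws of large numbers and weak convergence of an empirical process. In this work, we replace these tools with two finite-sample observations. First, the error is controlled by a single number, the weight of the deleted point in its own at-risk set. Second, by symmetry, this set has more than $\varepsilon n$ members with probability at least $1-\varepsilon$. The original proof also quotes consistency results for the Cox estimator and its Hessian; we prove what is needed of them from the ordinary law of large numbers. The resulting proof is self-contained and gives the full theorem with explicit constants. It allows ties and needs neither a truncation time nor a density for the features.
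\end{abstract}

\section{Introduction}

\emph{Influence functions} (IFs) estimate how much a fitted model owes to each training point, without retraining it. \citet{deng} proposed the Versatile Influence Function (VIF) to carry this idea to losses that are not sums over individual points. VIF deletes a point, records the change in the gradient of the loss, and multiplies that change by an inverse Hessian. Their main theorem compares VIF with the analytical IF of \citet{reid} for the Cox model, and shows that the two differ by $O_p(1/n)$.\footnote{This is their Theorem 3.2, stated formally as their Theorem A.1. We use the numbering of the arXiv version.}

Their proof writes the main part of the error as $1/n$ times a random integral and then finds the limit of that integral. To do so, it splits the deviation from the limit into four terms. These are treated with Glivenko--Cantelli theorems uniform in time and in the parameter, a Taylor expansion, and convergence of the centered event process to a Gaussian process. A truncation time keeps the denominators away from zero, and consistency of the estimator and of its Hessian is quoted as known.

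We show that the limit can be bypassed. Deleting a point of weight $p$ from a weighted mean agrees with the linear approximation up to an exact remainder of order $p^2$. Because the at-risk sets are nested, the weight of point $i$ is largest in its own at-risk set; call this weight $p_{ii}$. The total error is therefore at most a multiple of $p_{ii}+np_{ii}^2$, and a counting argument gives $p_{ii}=O_p(1/n)$.

Given the consistency results quoted by \citet{deng}, this is the whole proof, and it uses no further limit theorem. To keep the paper self-contained, we also prove the part of those results that we need. That proof uses the law of large numbers at the true parameter only.

\section{Related Work}

\paragraph{Data Attribution.}
\citet{koh} brought IFs to data attribution. Finite-sample guarantees for such approximations under decomposable losses appear in \citet{giordano} and \citet{rubinstein}. The closest work to ours is \citet{deng}, whose proof is the only earlier one we know for the theorem considered here. They also begin with an exact formula for the error. Our Eq.~\eqref{eq:identity} is algebraically equivalent to that formula wherever its denominators are nonzero. Our contribution is a short derivation of it and a direct bound that removes the empirical process analysis.

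\paragraph{Influence and Stability in Cox Regression.}
The empirical IF for the model of \citet{cox} is due to \citet{cain} and \citet{reid}. In work on differential privacy, \citet{hung} use bounded relative risks to control the change in the Cox score when one record is altered. We use the same kind of bound for the remainder after linearization. Consistency of the Cox estimator goes back to \citet{tsiatis} and \citet{andersen}, and we claim no novelty for Lemma~\ref{lem:fit}. Its proof follows the convexity method of \citet{andersen} and \citet{hjort}, with a multiplicative comparison of Hessians of the kind used by \citet{huang} and \citet{kuchibhotla}.

\section{The Approximation Error of VIF}

\subsection{Preliminaries: IF and VIF for Cox Regression}

Let $Z_j=(X_j,Y_j,\Delta_j)$, $j=1,\dots,n$, consist of a feature vector in $\mathbb{R}^d$, an observed time and an event indicator. The features lie in a set of diameter $D<\infty$. Norms are Euclidean for vectors and spectral for matrices. With at-risk sets $R_j=\{k:Y_k\ge Y_j\}$, the loss is
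\[
\cL_n(\theta)=-\sum_{j=1}^n\Delta_j\Big(\theta^\top X_j-\log\sum_{k\in R_j}e^{\theta^\top X_k}\Big).
\]
Each $R_j$ carries weights $p_{jk}$, $k\in R_j$, that sum to one. These weights and the corresponding mean and covariance are
\begin{equation}\label{eq:weights}
p_{jk}=\frac{1}{\sum_{l\in R_j}e^{\theta^\top(X_l-X_k)}},\qquad
m_j=\sum_{k\in R_j}p_{jk}X_k,\qquad
V_j=\sum_{k\in R_j}p_{jk}(X_k-m_j)(X_k-m_j)^\top .
\end{equation}
All three depend on $\theta$. Differentiation gives
\begin{equation}\label{eq:derivatives}
\nabla\cL_n=-\sum_{j=1}^n\Delta_j(X_j-m_j),\qquad
\nabla^2\cL_n=\sum_{j=1}^n\Delta_jV_j\succeq0 .
\end{equation}

Let $\htheta$ minimize $\cL_n$, let $H=\nabla^2\cL_n(\htheta)/n$, and let $\cL^{(-i)}_{n-1}$ be the loss of the dataset without $Z_i$. With all weights and means evaluated at $\htheta$, the two quantities to be compared are
\begin{align}
\VIF_n(i)&=-H^{-1}\Big(\nabla\cL_n(\htheta)-\nabla\cL^{(-i)}_{n-1}(\htheta)\Big),\label{eq:VIF}\\
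\IF_n(i)&=H^{-1}\Big(\Delta_i(X_i-m_i)-\sum_{j:\,i\in R_j}\Delta_j\,p_{ji}(X_i-m_j)\Big).\label{eq:IF}
\end{align}
These are the definitions in Appendix A.5 of \citet{deng}. In their notation,
\[
m_j=\frac{S_n^{(1)}(Y_j;\htheta)}{S_n^{(0)}(Y_j;\htheta)},\qquad
p_{ji}=\frac{\exp(\htheta^\top X_i)}{n\,S_n^{(0)}(Y_j;\htheta)}.
\]

\subsection{A Deterministic Bound for One Deletion}

The first lemma involves no probability and allows arbitrary ties. It is proved in Appendix~\ref{app:deletion}.

\begin{lemma}[Deletion Bound]\label{lem:deletion}
For every dataset on which $\htheta$ and $H^{-1}$ exist, and every $i$,
\[
\|\VIF_n(i)-\IF_n(i)\|\le D\,\|H^{-1}\|\,\big(p_{ii}+np_{ii}^2\big).
\]
\end{lemma}

\subsection{Approximation Quality under the Cox Model}\label{sec:model}

\paragraph{The Statistical Model.}
Now let the $Z_j$ be independent copies of $(X,Y,\Delta)$, where $Y=\min(T,C)$ and $\Delta=I(T\le C)$. Given $X$, the event time $T$ has hazard $h_0(t)e^{\theta^{*\top}X}$ and is independent of the censoring time $C$.

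Let $\mu(t)$ and $v(t)$ be the mean and covariance of $X$ when the law of $(X,Y)$ is reweighted in proportion to $I(Y\ge t)e^{\theta^{*\top}X}$. Set both to zero on $\{t:\Pr(Y\ge t)=0\}$, a set that $Y$ avoids almost surely. The information matrix is, as usual,
\[
A=\E[\Delta\,v(Y)].
\]

\paragraph{The Fitted Model.}
To apply Lemma~\ref{lem:deletion}, we need $\htheta$ and $H^{-1}$ to stay bounded. This follows from the classical facts $\htheta\to_p\theta^*$ and $H\to_pA$ that \citet{deng} quote. The weaker statement below is enough, and Appendix~\ref{app:fit} proves it from first principles.

\begin{lemma}[Stability of the Fit]\label{lem:fit}
Suppose $A$ is non-singular, and put $\lambda=e^{-D}\lambda_{\min}(A)/2$. Fix $\rho\in(0,1]$. With probability tending to one, $\cL_n$ has a unique minimizer $\htheta$, with $\|\htheta-\theta^*\|<\rho$ and $H\succeq\lambda I_d$.
\end{lemma}

\paragraph{The Error Bound.}
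When $\htheta$ is bounded, $p_{ii}$ is at most a constant times $1/|R_i|$. Without ties, $|R_i|$ is the rank of $Y_i$ from the top, so it is uniform on $\{1,\dots,n\}$. Ties can only enlarge it. This leads to the main result.

\begin{theorem}[Error of VIF under Cox Regression; Informal]\label{thm:informal}
With bounded features and a non-singular information matrix, $\VIF_n(i)-\IF_n(i)=O_p(1/n)$.
\end{theorem}

Appendix~\ref{app:main} gives the formal statement, its proof, and a comparison with the original hypotheses.

\paragraph{M-Estimation (Decomposable Loss).}
The other theorem of \citet{deng}, their Theorem 3.1, follows from linearity. If $\tilde{\cL}(\theta,P)=\E_{z\sim P}\,\ell(\theta;z)$ and $P,Q$ are finitely supported, then for every $\eta\ne0$,
\[
\frac{\nabla\tilde{\cL}(\theta,(1-\eta)P+\eta Q)-\nabla\tilde{\cL}(\theta,P)}{\eta}
=\int\nabla\ell(\theta;z)\,d(Q-P)(z).
\]
The finite-difference IF is minus the inverse Hessian times this quotient, and the IF is its limit as $\eta\to0$. They therefore agree for every step, including $\eta=-1/(n-1)$. Next, the full and leave-one-out empirical distributions satisfy $n\mathbb{P}_n=(n-1)\mathbb{Q}^{(-i)}_{n-1}+\delta_{z_i}$. Hence $\delta_{z_i}-\mathbb{P}_n=-(n-1)(\mathbb{Q}^{(-i)}_{n-1}-\mathbb{P}_n)$, which gives the factor $-(n-1)$ between the directions $\delta_{z_i}$ and $\mathbb{Q}^{(-i)}_{n-1}$.

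\section{Conclusion}

The $O_p(1/n)$ agreement between VIF and the Cox influence function comes from the formula for removing a point from a weighted mean, the nesting of the at-risk sets, and the symmetry of the sample. The Cox model is used only to keep the fitted parameter and the inverse Hessian bounded.

\paragraph{Limitation and Future Work.}
Like the original theorem, our result assumes bounded features of fixed dimension, and it compares VIF with the empirical IF rather than with retraining. Our constants are exponential in $D$ and have not been optimized. We do not compute the limit of $n$ times the error, which appears in the original proof but is not part of the theorem. Listwise ranking losses also use softmax weights on nested sets, so the same method may apply to them.

\appendix
\section{Omitted Derivations}

\subsection{Proof of Lemma~\ref{lem:deletion}}\label{app:deletion}

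\begin{proof}
Let $J=\{j\ne i:i\in R_j\}$. For $j\in J$, let $m_j^-$ be the weighted mean over $R_j\setminus\{i\}$; this set is nonempty because it contains $j$. Then $m_j=p_{ji}X_i+(1-p_{ji})m_j^-$, so
\[
m_j-m_j^-=p_{ji}(X_i-m_j^-),\qquad X_i-m_j=(1-p_{ji})(X_i-m_j^-).
\]
Deleting $Z_i$ removes the $i$-th term of the gradient in Eq.~\eqref{eq:derivatives} and replaces $m_j$ by $m_j^-$ for $j\in J$. Thus
\[
H\,\VIF_n(i)=\Delta_i(X_i-m_i)-\sum_{j\in J}\Delta_j(m_j-m_j^-).
\]
Subtracting $H$ times Eq.~\eqref{eq:IF} and using $p-p(1-p)=p^2$ gives
\begin{equation}\label{eq:identity}
H\big(\VIF_n(i)-\IF_n(i)\big)=\Delta_i\,p_{ii}(X_i-m_i)-\sum_{j\in J}\Delta_j\,p_{ji}^2(X_i-m_j^-).
\end{equation}
Every weighted mean of the features is within $D$ of $X_i$. For $j\in J$ we have $R_j\supseteq R_i$, and hence $p_{ji}\le p_{ii}$. The right-hand side therefore has norm at most $D(p_{ii}+np_{ii}^2)$.
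\end{proof}

\subsection{Proof of Lemma~\ref{lem:fit}}\label{app:fit}

\begin{proof}
\emph{At $\theta^*$.} Condition on $Z_1$. The strong law of large numbers for $Z_2,Z_3,\dots$ gives $m_1\to\mu(Y_1)$ and $V_1\to v(Y_1)$ almost surely, since the term $k=1$ contributes only $O(1/n)$ to each sample average. By symmetry and bounded convergence,
\[
\E\,\frac1n\sum_{j=1}^n\Big(\|m_j-\mu(Y_j)\|+\|V_j-v(Y_j)\|\Big)
=\E\Big(\|m_1-\mu(Y_1)\|+\|V_1-v(Y_1)\|\Big)\to0 .
\]
We may therefore replace $m_j$ and $V_j$ in Eq.~\eqref{eq:derivatives} by $\mu(Y_j)$ and $v(Y_j)$ at a cost of $o_p(n)$. The summands are then bounded and i.i.d., so
\[
\nabla\cL_n(\theta^*)/n\to_p-\E[\Delta(X-\mu(Y))],\qquad \nabla^2\cL_n(\theta^*)/n\to_pA .
\]
The first limit is zero. Indeed, conditional independence of $T$ and $C$ gives
\[
\Pr(Y\in dt,\ \Delta=1\mid X)=\Pr(Y\ge t\mid X)\,e^{\theta^{*\top}X}h_0(t)\,dt,
\]
and so, by Fubini's theorem and the definition of $\mu$,
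\[
\E[\Delta(X-\mu(Y))]=\int_0^\infty\E\big[I(Y\ge t)e^{\theta^{*\top}X}(X-\mu(t))\big]\,h_0(t)\,dt=0 .
\]
Hence, with probability tending to one,
\begin{equation}\label{eq:good}
\|\nabla\cL_n(\theta^*)\|/n<\lambda\rho/2,\qquad \nabla^2\cL_n(\theta^*)/n\succeq e^D\lambda I_d .
\end{equation}

\emph{Near $\theta^*$.} Assume Eq.~\eqref{eq:good}, and let $\|\theta-\theta^*\|\le1$. Eq.~\eqref{eq:weights} gives $p_{jk}(\theta)\ge e^{-D}p_{jk}(\theta^*)$. Since
\[
u^\top V_ju=\min_{a\in\mathbb{R}}\sum_{k\in R_j}p_{jk}(u^\top X_k-a)^2\qquad\text{for every }u\in\mathbb{R}^d,
\]
we get $V_j(\theta)\succeq e^{-D}V_j(\theta^*)$, and thus $\nabla^2\cL_n(\theta)/n\succeq\lambda I_d$. On the sphere $\|\theta-\theta^*\|=\rho$, Taylor's theorem now gives
\[
\big(\cL_n(\theta)-\cL_n(\theta^*)\big)/n\ \ge\ \lambda\rho^2/2-\rho\,\|\nabla\cL_n(\theta^*)\|/n\ >\ 0 .
\]
So the convex function $\cL_n$ attains its global minimum strictly inside this sphere. There $H\succeq\lambda I_d$, which also makes the minimizer unique.
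\end{proof}

\subsection{Formal Statement and Proof of Theorem~\ref{thm:informal}}\label{app:main}

On the event that $\htheta$ or $H^{-1}$ does not exist, $\VIF_n(i)$ and $\IF_n(i)$ may be defined arbitrarily. By Lemma~\ref{lem:fit}, its probability tends to zero.

\begin{theorem}[Error of VIF under Cox Regression]\label{thm:formal}
In the model of Section~\ref{sec:model}, suppose that $X$ takes values in a set of diameter $D<\infty$ and that $A$ is non-singular. Put $\lambda=e^{-D}\lambda_{\min}(A)/2$ and $K=e^{D(\|\theta^*\|+1)}$. For every $i$ and every $\varepsilon\in(0,1)$, with probability at least $1-\varepsilon-o(1)$,
\[
\|\VIF_n(i)-\IF_n(i)\|\le\frac{D}{\lambda n}\Big(\frac{K}{\varepsilon}+\frac{K^2}{\varepsilon^2}\Big).
\]
The $o(1)$ term depends on neither $i$ nor $\varepsilon$. In particular, $\VIF_n(i)-\IF_n(i)=O_p(1/n)$.
\end{theorem}

\begin{proof}
At most $\varepsilon n$ indices $j$ satisfy $|R_j|\le\varepsilon n$, because all of them belong to the at-risk set of an earliest one among them. By symmetry, $\Pr(|R_i|\le\varepsilon n)\le\varepsilon$.

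Combine this with Lemma~\ref{lem:fit} for $\rho=1$. With probability at least $1-\varepsilon-o(1)$, we have $\|H^{-1}\|\le1/\lambda$ and, by Eq.~\eqref{eq:weights},
\[
p_{ii}\le\frac{e^{D\|\htheta\|}}{|R_i|}\le\frac{K}{\varepsilon n}.
\]
Substituting these two bounds into Lemma~\ref{lem:deletion} proves the theorem.
\end{proof}

\begin{remark}[The Original Hypotheses]
Theorem A.1 of \citet{deng} concerns the same model, without tied events, under four conditions:
\begin{enumerate}
\item[(1)] $\theta^*$ lies in the interior of a compact set $\mathcal{B}$;
\item[(2)] $X$ has a density bounded below on a compact domain;
\item[(3)] $\Pr(Y>\tau\mid X)\ge\delta_0>0$ for a finite truncation time $\tau$;
\item[(4)] $A$ is non-singular.
\end{enumerate}
We use only the boundedness in (2) and condition (4), so our theorem contains theirs. If $\htheta$ is defined by minimizing over $\mathcal{B}$, then (1) and Lemma~\ref{lem:fit} with small $\rho$ show that it equals the unconstrained minimizer with probability tending to one.
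\end{remark}

\begin{remark}[Truncated Follow-Up]
The original loss includes every event, whereas the original proof integrates over $[0,\tau]$. Our theorem covers both conventions, since ignoring events after $\tau$ amounts to replacing $C$ by $\min(C,\tau)$. In the truncated case, every $R_i$ contains all points still at risk at $\tau$. Under condition (3), there are more than $\delta_0n/2$ such points with probability tending to one. The proof above, with $\varepsilon=\delta_0/2$, then applies to all $i$ at once and gives
\[
\max_{1\le i\le n}\|\VIF_n(i)-\IF_n(i)\|=O_p(1/n).
\]
\end{remark}

\end{document}
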